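# When universal schemes exist: prediction, gambling and portfolio selection in σ-compact models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision about a random outcome is to be based on growing portions of an infinite record. The joint distribution is known only to lie in a weakly continuous family with σ-compact parameter space. No stationarity is assumed. For a class of convex losses that covers prediction and log-optimum investment, we prove that some scheme is asymptotically optimal almost surely under every distribution in the family if and only if one measurable function of the whole record is optimal under all of them. When the observations are finite-valued, the scheme may be taken to be a Bayes rule: if every prior is consistent almost everywhere, then some prior is consistent everywhere. For a compact convex family it suffices to examine two distributions at a time. The existence of universal prediction and portfolio schemes for stationary processes, due to Ornstein and Algoet, is a special case. We also give the exact condition for universal portfolio selection in a σ-compact family of partially observed stationary markets. Finally, the optimal nonlinear filter for a bounded stationary signal in independent, centered, stationary Gaussian noise with square summable covariances can be learned almost surely from the noisy data, although neither distribution is known.

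*Key words and phrases.* Universal prediction, universal portfolio selection, Bayesian consistency, identifiability, nonlinear filtering.

## 1. Introduction

Let $\{J_t\}$ be a stationary ergodic process with values in $\{1,\dots,m\}$ and unknown distribution $P$. Write $J^{-t}=(J_{-t},\dots,J_{-1})$, and let $J^-$ be the infinite past. In answer to a question of Cover (1975), Ornstein (1978) found estimates of the conditional distribution of $J_0$ such that, whatever $P$ may be,

$$\hat P(j|J^{-t})\to P(j|J^-)\quad\text{a.s.}\tag{1}$$

Algoet (1992) extended this result to Polish spaces and applied it to gambling and investment. Other schemes were given by Morvai, Yakowitz and Györfi (1996) and Algoet (1999); Morvai and Weiss (2007) survey the subject. These constructions locate earlier occurrences of the present context and inspect what came next. They rely on stationarity, and on the earlier outcomes being visible.

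The infinite past identifies $P$, so the right side of (1) is one function of $J^-$, the same for all $P$. A property of this kind is plainly necessary for universal prediction. It offers no evident way to act on finite data, since the function is merely measurable. We shall show that under a compactness hypothesis it is nevertheless sufficient, for reasons unrelated to stationarity.

Consider a *record* $Z=(Z_1,Z_2,\dots)$ and an *outcome* $X$, where $X$ and each $Z_n$ take values in Polish spaces. At stage $n$ one sees $Z^n=(Z_1,\dots,Z_n)$. The record is *discrete* if each $Z_n$ ranges over a finite set. A *model* is a family $\{P_\theta:\theta\in\Theta\}$ of distributions of $(Z,X)$. We call it *σ-compact* if the metric space $\Theta$ is a countable union of compact sets and $\theta\mapsto P_\theta$ is weakly continuous. For example, the stationary processes on a compact space form a compact model, with the past as record. A scheme that works for this model works in particular for its ergodic members.

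**PROBLEM 1** (Existence of a universal scheme). Determine the models for which there are decisions based on $Z^n$ that become optimal given $Z$, almost surely under every $P_\theta$.

In Section 2 we solve this problem for σ-compact models and regular convex losses. Let $L(P)$ be the least expected loss attainable from the whole record when $P$ is known. For a prior $\pi$, let $P_\pi=\int P_\theta\,\pi(d\theta)$. A universal scheme exists exactly when

$$L(P_\pi)=\int L(P_\theta)\,\pi(d\theta)\quad\text{for every prior }\pi.\tag{2}$$

In words, someone who has seen the whole record would pay nothing to be told $\theta$.

Algoet (1992, Section 4.1) considered acting optimally under a mixture of ergodic modes. He set the idea aside because the resulting guarantee covers almost every mode and not every mode. The consistency theorem of Doob (1949) has the same defect, and Freedman (1963) showed that exceptional parameters really occur. The usual remedy, due to Schwartz (1965), requires suitable tests and prior mass in information neighborhoods.

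**PROBLEM 2** (Existence of a universal prior). Determine when the Bayes decisions for a single prior form a universal scheme.

For σ-compact models with a discrete record, the answer is again (2). Mixtures that predict well in the time average sense were constructed for stationary processes by B. Ryabko (1988). D. Ryabko (2010) showed that, for any class of finite-valued processes, some countable mixture is consistent in expected average divergence if any predictor is. Those results do not give almost sure convergence of the predictions, and the second presupposes a consistent predictor.

**PROBLEM 3** (Universal portfolio selection with partial observation). An investor in a stationary market sees only a signal, which need not reveal past returns. Determine the families of markets in which he can match the growth rate of an investor who sees the same signal and knows the distribution.

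In Section 4 we solve Problem 3 for σ-compact families. For a horse race, one corollary is a scheme that satisfies (1) and has an integrable maximal logarithmic loss. Algoet (1992, Section 2) asked for such estimates after finding a gap in an argument of Bailey (1976).

Section 3 treats prediction, including a filtering problem in which the outcomes are never observed. For finite alphabets, a known memoryless channel and time average loss, universal filtering was studied by Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav (2007). In our example the noise has memory, its distribution is unknown, and the filter itself converges almost surely.

When the outcome is the parameter, Problem 1 belongs to the theory of orthogonal families. See Kraft (1955), Breiman, Le Cam and Schwartz (1964) and Mauldin, Preiss and von Weizsäcker (1983). Compactness and minimax arguments are familiar in that setting, where the limiting loss vanishes. In prediction, $L$ is only upper semicontinuous, the entropy rate being the standard example, and it cannot in general be approached uniformly even on a compact model.

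We therefore compare a Bayesian who has a long record with an informed observer who has a much shorter one. This comparison is uniform over a compact set of priors. On iteration it telescopes to a bound on the total regret, averaged over the prior. A fixed point argument then produces a prior for which the total regret is finite at every parameter. That last step adapts the idea behind the neutral measures of Levin (1976), which also appears in the work of Sandroni (2003) on passing tests of forecasts.

We need two standard results.

**LEMMA 1** [Fan (1952), Glicksberg (1952)]. *Let $C$ be a nonempty compact convex subset of a locally convex Hausdorff space. A set-valued map from $C$ to $C$ with closed graph and nonempty convex values has a fixed point.*

**LEMMA 2** [Breiman (1957)]. *Let $T$ preserve a probability measure. If $g_t\to g$ a.s. and $E\sup_t|g_t|<\infty$, then $n^{-1}\sum_{0\le t<n}(g_t-g)\circ T^t\to0$ a.s.*

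Ergodicity is not needed in Lemma 2. The upper limit of the absolute value of the average is at most the conditional expectation of $\sup_{t\ge k}|g_t-g|$ given the invariant σ-field, and this decreases to $0$ with $k$.

## 2. Universal decision schemes

### 2.1. The criterion

Spaces of distributions always carry the weak topology. Let $\mathscr X$ be the outcome space, and let the action space $A$ be a nonempty compact convex subset of a Hilbert space. Given a loss $\ell:A\times\mathscr X\to[0,\infty]$ and a distribution $\mu$ on $\mathscr X$, put

$$\ell(a,\mu)=\int\ell(a,x)\,\mu(dx),\qquad \lambda(\mu)=\inf_{a\in A}\ell(a,\mu),\qquad \rho(a,\mu)=\ell(a,\mu)-\lambda(\mu).$$

The loss is *regular* if it is lower semicontinuous, it is convex in $a$, and $\lambda$ is bounded and continuous. The regret $\rho$ is then jointly lower semicontinuous, by the portmanteau theorem. Hence the set of optimal actions

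$$A(\mu)=\{a:\rho(a,\mu)=0\}$$

is nonempty, compact and convex, and $\mu\mapsto A(\mu)$ has closed graph.

A nonempty compact subset of $A$ that depends measurably on a parameter admits a sequence of Borel selections whose values are dense in it [Kechris (1995), Theorem 12.13]. We apply this to $A(\mu)$, and also to the set of accumulation points of a sequence.

For any distribution $P$ of $(Z,X)$, let

$$L_n(P)=E\,\lambda\big(P(dx|Z^n)\big),\qquad L(P)=E\,\lambda\big(P(dx|Z)\big).$$

These are the least expected losses of Borel functions of $Z^n$ and of $Z$, respectively. By martingale convergence, $P(dx|Z^n)\to P(dx|Z)$ weakly a.s. Therefore

$$L_n(P)\searrow L(P).\tag{3}$$

We shall see in Section 2.3 that $L$ is upper semicontinuous, hence Borel. A rule that is optimal for $P_\pi$ has expected loss at least $L(P_\theta)$ under each $P_\theta$, so

$$L(P_\pi)\ge\int L(P_\theta)\,\pi(d\theta).\tag{4}$$

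Write $\mu_n^\theta=P_\theta(dx|Z^n)$ and $\mu^\theta=P_\theta(dx|Z)$, and define $\mu_n^\pi$ and $\mu^\pi$ likewise from $P_\pi$. A *scheme* is a sequence of Borel decisions $a_n=a_n(Z^n)\in A$. It is *consistent at* $\theta$ if

$$\operatorname{dist}\big(a_n,A(\mu^\theta)\big)\to0\qquad P_\theta\text{-a.s.}\tag{5}$$

It is *universal* if it is consistent at every $\theta$. It is a *Bayes scheme* for $\pi$ if $a_n\in A(\mu_n^\pi)$ $P_\pi$-a.s. for all $n$.

**THEOREM 1.** *For a σ-compact model and a regular loss, the following are equivalent.*

(i) *Condition (2) holds.*

(ii) *There is a Borel rule $a(Z)$ such that $a(Z)\in A(\mu^\theta)$ $P_\theta$-a.s. for every $\theta$.*

(iii) *There is a scheme for which (5) holds in probability for every $\theta$.*

(iv) *There is a universal scheme.*

*If the record is discrete, these are also equivalent to each of the following.*

(v) *For every prior $\pi$, every Bayes scheme for $\pi$ is consistent at $\pi$-almost every $\theta$.*

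(vi) *There is a prior $\pi$ that has a universal Bayes scheme, and such that $P_\pi$ charges every finite record that is charged by some $P_\theta$.*

The universal scheme can also be made to inherit, up to a constant, an inequality that holds for optimal decisions under a known distribution. Let $G:A^{\mathbb N}\times\mathscr X\to[0,\infty]$ be lower semicontinuous, and convex in its first argument. Call $G$ *controlled* if there is a constant $c_G<\infty$ such that

$$E\,G(a_1,a_2,\dots;X)\le c_G$$

whenever, on any probability space, $\{\mathscr F_n\}$ is an increasing sequence of finite fields and each $a_n$ is $\mathscr F_n$-measurable and optimal given $\mathscr F_n$.

**THEOREM 2.** *In the setting of Theorem 1, suppose that (2) holds and that $G$ is controlled. Then the scheme in* (iv), *or in* (vi) *for a discrete record, can be chosen so that $E_\theta G(a_1,a_2,\dots;X)<\infty$ for every $\theta$. If $\Theta$ is compact, the bound can be made uniform in $\theta$.*

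We first dispose of the elementary implications. Clearly (vi) implies (iv), and (iv) implies (iii). If (iv) holds, a Borel choice of an accumulation point of $\{a_n\}$ gives (ii).

Now fix a prior $\pi$ and work under the joint distribution of $(\theta,Z,X)$. The conditional distribution of $X$ given $(\theta,Z)$ serves as $\mu^\theta$ for almost every $\theta$. If some Borel rule satisfies $a(Z)\in A(\mu^\theta)$ a.s., then

$$L(P_\pi)\le E\,\ell(a(Z),X)=\int L(P_\theta)\,\pi(d\theta),$$

and equality holds in (4). So (ii) implies (i). Under (iii) or (v), some scheme satisfies (5) in joint probability, hence almost surely along a subsequence. An accumulation point of that subsequence is a rule of the kind just described. Thus (iii) and (v) each imply (i).

Suppose (i) holds. Every Borel selection $a(Z)$ from $A(\mu^\pi)$ satisfies

$$E\,\rho(a(Z),\mu^\theta)=L(P_\pi)-\int L(P_\theta)\,\pi(d\theta)=0.$$

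Using a dense sequence of selections, we get $A(\mu^\pi)\subseteq A(\mu^\theta)$ a.s. The accumulation points of a Bayes scheme lie in $A(\mu^\pi)$ a.s., because $\mu_n^\pi\to\mu^\pi$ and the graph of $A(\cdot)$ is closed. This proves (v).

It remains to derive (vi) from (i) for discrete records, and (iv) from (i) in general. Theorem 2 will be proved at the same time. If no $G$ is given, take $G=0$.

### 2.2. From almost every parameter to every parameter

Assume that the record is discrete. Let $\mathscr W$ be the countable set of finite records $w$ such that $P_\theta(w)>0$ for some $\theta$. Write $\Theta=\bigcup_{i\ge1}K_i$ with each $K_i$ nonempty and compact, taking $K_1=\Theta$ if $\Theta$ is compact. By inserting singletons in this list, arrange that for each $w\in\mathscr W$ some $K_i$ consists of one point $\theta$ with $P_\theta(w)>0$. Let

$$\Pi=\Big\{\sum_{i\ge1}2^{-i}\pi_i:\ \pi_i\text{ is a probability measure on }K_i\Big\}.$$

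This set of priors is convex. It is compact, being a continuous image of a product of compact spaces. The map $\pi\mapsto P_\pi$ is continuous. For $w\in\mathscr W$ we have $P_\pi(w)>0$ throughout $\Pi$, so $P_\pi(dx|w)$ is continuous on $\Pi$.

We regard a scheme as a point $a$ of the compact convex metrizable space $A^{\mathscr W}$. The Bayes schemes for $\pi\in\Pi$ form the nonempty convex set

$$B(\pi)=\prod_{w\in\mathscr W}A\big(P_\pi(dx|w)\big).$$

The graph $\{(\pi,a):\pi\in\Pi,\ a\in B(\pi)\}$ is closed, hence compact.

**LEMMA 3.** *Let $R:A^{\mathscr W}\times\Theta\to[0,\infty]$ be lower semicontinuous in its first argument, and let $c<\infty$. Suppose that*

$$\sum_\theta\pi\{\theta\}R(a,\theta)\le c\tag{6}$$

*whenever $\pi\in\Pi$ is purely atomic and $a\in B(\pi)$. Then there are $\pi^*\in\Pi$ and $a^*\in B(\pi^*)$ such that $R(a^*,\theta)\le2^ic$ for all $i$ and all $\theta\in K_i$.*

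PROOF. For purely atomic $\pi\in\Pi$, let $F_\pi$ be the set of all schemes satisfying (6). It contains $B(\pi)$. It is closed, since a sum of nonnegative lower semicontinuous functions is lower semicontinuous.

Take finitely many purely atomic priors $\pi^1,\dots,\pi^r\in\Pi$. Let $S$ be the simplex of probability vectors of length $r$, and let $d$ be a metric for $A^{\mathscr W}$. For a scheme $a$, let $M(a)$ be the set of $s\in S$ that maximize $\sum_k s_k\,d(a,F_{\pi^k})$. Lemma 1 applies to the map

$$(s,a)\mapsto M(a)\times B\Big(\sum_k s_k\pi^k\Big).$$

At a fixed point $(s,a)$, the scheme $a$ is Bayes for $\sum_k s_k\pi^k$, so (6) holds for this prior. Hence $a\in F_{\pi^k}$ for some $k$ with $s_k>0$. But $s\in M(a)$ charges only those $k$ for which $d(a,F_{\pi^k})$ is largest. The largest distance is therefore zero, and $a$ belongs to every $F_{\pi^k}$.

Thus the closed subsets $\{(\pi',a):a\in F_\pi\}$ of the compact graph of $B$ have the finite intersection property. Let $(\pi^*,a^*)$ belong to all of them. Given $\theta\in K_i$, choose a purely atomic $\pi\in\Pi$ with $\pi\{\theta\}\ge2^{-i}$. Then $a^*\in F_\pi$ gives $2^{-i}R(a^*,\theta)\le c$. □

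Lemma 3 requires one constant $c$ for all the priors at once, so almost everywhere consistency cannot be used in it directly. The next lemma supplies the uniformity.

**LEMMA 4.** *If (2) holds, there are integers $1=n_0<n_1<\cdots$ such that*

$$L_{n_j}(P_\pi)\le\int L_{n_{j-1}}(P_\theta)\,\pi(d\theta)+2^{-j}\qquad\text{for all }\pi\in\Pi,\ j\ge1.\tag{7}$$

PROOF. We have $L_n(P)=\sum_wP(w)\lambda(P(dx|w))$, a finite sum over records of length $n$. Since $\lambda$ is bounded and continuous, each term is continuous in $P$, including where $P(w)=0$.

Given $n_{j-1}$, consider the sets

$$\Big\{\pi\in\Pi:\ L_n(P_\pi)<\int L_{n_{j-1}}(P_\theta)\,\pi(d\theta)+2^{-j}\Big\}.$$

They are open and increase with $n$. They cover $\Pi$, because (2) and (3) give

$$\lim_nL_n(P_\pi)=\int L(P_\theta)\,\pi(d\theta)\le\int L_{n_{j-1}}(P_\theta)\,\pi(d\theta).$$

By compactness, they equal $\Pi$ for all large $n$. □

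PROOF THAT (i) IMPLIES (vi). For $j\ge1$ let $I_j=\{n:n_j\le n\le n_{j+1}\}$. For a nonempty relatively open set $V\subseteq A$, put $\rho(V,\mu)=\inf_{a\in V}\rho(a,\mu)$. With the convention $0\cdot\infty=0$, define

$$R_V(a,\theta)=E_\theta\sum_{j\ge1}\mathbf 1\{a_n\in V\text{ for some }n\in I_j\}\ \rho\big(V,\mu^\theta_{n_{j+1}}\big).\tag{8}$$

For fixed $\theta$, this is a sum of nonnegative multiples of indicators of open subsets of $A^{\mathscr W}$. So it is lower semicontinuous in $a$.

Let $\pi\in\Pi$ be purely atomic, let $a\in B(\pi)$, and fix $j$. Let $\tau$ be the first $n\in I_j$ with $a_n\in V$, and put $\tau=n_{j+1}$ if there is none. Since $a_\tau$ is a function of $Z^{n_{j+1}}$, the expectation of the $j$th term in (8) is at most

$$E_\theta\,\rho\big(a_\tau,\mu^\theta_{n_{j+1}}\big)=E_\theta\,\ell(a_\tau,X)-L_{n_{j+1}}(P_\theta).\tag{9}$$

The stopping time $\tau$ does not involve $\theta$. The event $\{\tau=n\}$ is determined by $Z^n$. On this event $a_n$ is optimal given $Z^n$ under $P_\pi$, while $a_{n_j}$ is a competing function of $Z^n$. Consequently

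$$E_\pi\,\ell(a_\tau,X)\le E_\pi\,\ell(a_{n_j},X)=L_{n_j}(P_\pi).$$

Average (9) over $\pi$, apply (7), and sum over $j$. The sum telescopes:

$$\sum_\theta\pi\{\theta\}R_V(a,\theta)\le\sum_{j\ge1}\Big(2^{-j}+\int\big[L_{n_{j-1}}(P_\theta)-L_{n_{j+1}}(P_\theta)\big]\pi(d\theta)\Big)\le1+2\sup\lambda .$$

Let $V_1,V_2,\dots$ be a base of nonempty open sets for $A$, and set

$$R(a,\theta)=\sum_{k\ge1}2^{-k}R_{V_k}(a,\theta)+E_\theta\,G(a_1,a_2,\dots;X).$$

The last term is lower semicontinuous in $a$ by Fatou's lemma. Its $\pi$-average is at most $c_G$ when $a\in B(\pi)$. So Lemma 3 applies with $c=1+2\sup\lambda+c_G$. It yields a prior $\pi^*\in\Pi$ and a Bayes scheme $a^*$ with $R(a^*,\theta)\le2^ic$ on $K_i$. In particular, $a^*$ satisfies the bounds in Theorem 2.

Fix any $\theta$. With $P_\theta$-probability one, $\mu_n^\theta\to\mu^\theta$ and the series in (8), evaluated at $a^*$, converges for every $V_k$. Suppose that for such a record $\{a_n^*\}$ had an accumulation point $\alpha\notin A(\mu^\theta)$. By lower semicontinuity of $\rho$, there would be a basic set $V_k\ni\alpha$ and a $\delta>0$ such that $\rho(V_k,\mu)\ge\delta$ for all $\mu$ near $\mu^\theta$. The decisions visit $V_k$ in infinitely many blocks $I_j$, so infinitely many terms of the series would be at least $\delta$. This is a contradiction. All accumulation points therefore lie in $A(\mu^\theta)$, and (5) follows by compactness of $A$. □

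### 2.3. General records

We reduce the general case to the discrete one by random quantization.

For each coordinate of the record, take a countable family of continuous functions into $[0,1]$ that separates points. List all these functions as $\phi_1,\phi_2,\dots$ in such a way that each occurs infinitely often and $\phi_k$ depends only on $Z^k$. Let $\xi_1,\xi_2,\dots$ be independent uniform variables on $[0,1]$, independent of $(Z,X)$, and put

$$Z'_k=\mathbf 1\{\xi_k\le\phi_k(Z)\}.$$

Let $P'$ be the distribution of $(Z',X)$ when $(Z,X)$ has distribution $P$. The map $P\mapsto P'$ commutes with mixtures. It is continuous, because the conditional probability given $Z$ of any finite string of bits is a continuous function of $Z$.

By the strong law of large numbers, $Z'$ determines every $\phi_k(Z)$, hence $Z$, almost surely. Thus, up to null sets,

$$\sigma(Z)\subseteq\sigma(Z')\subseteq\sigma(Z,\xi).$$

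The conditional distribution of $X$ given $Z'$ is therefore $P(dx|Z)$, and $L(P')=L(P)$. This also shows that $L(P)=\inf_nL_n(P')$ is upper semicontinuous.

PROOF THAT (i) IMPLIES (iv). The model $\{P'_\theta\}$ is σ-compact, has a discrete record and satisfies (2). Let $\{a_n'\}$ be the scheme constructed for it in Section 2.2. Average over the auxiliary variables:

$$a_n(Z^n)=E_\xi\,a'_n(Z'_1,\dots,Z'_n).\tag{10}$$

This is a finite convex combination of actions. Distance to a convex set is a convex function, so

$$\operatorname{dist}\big(a_n,A(\mu^\theta)\big)\le E_\xi\operatorname{dist}\big(a'_n,A(\mu^\theta)\big).$$

The right side tends to $0$ $P_\theta$-a.s., by Fubini's theorem and bounded convergence. Jensen's inequality gives $G(a_1,a_2,\dots;X)\le E_\xi G(a'_1,a'_2,\dots;X)$. This completes the proofs of Theorems 1 and 2. □

### 2.4. Convex models and the cost of ignorance

In a compact convex model, any obstruction to universality is already present in a pair of distributions.

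**COROLLARY 1.** *Let the model be a compact convex set of distributions, and let the loss be regular. A universal scheme exists if and only if one exists for every submodel with two elements.*

PROOF. Necessity is clear. Conversely, Theorem 1 applied to pairs shows that $L$ is affine on the model. So (2) holds for priors with finite support.

Let $\pi$ be any prior. Partition the model into finitely many Borel sets of diameter at most $1/k$ in the bounded Lipschitz metric, whose balls are convex. Move the mass of each set to its barycenter. The resulting priors $\pi^k$ have finite support, have mixture $P_\pi$, and converge to $\pi$. Since $L$ is bounded and upper semicontinuous,

$$L(P_\pi)=\lim_k\int L\,d\pi^k\le\int L\,d\pi .$$

Together with (4), this gives (2). □

When (2) fails, the size of the failure is exactly the regret that cannot be avoided. This is an analogue, for an infinite record, of the identity between minimax redundancy and capacity [see Haussler (1997)].

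**THEOREM 3.** *Consider a σ-compact model with a discrete record and a bounded regular loss. Put $\Delta=\sup_\pi\{L(P_\pi)-\int L(P_\theta)\,\pi(d\theta)\}$. Then*

$$\min_{\{a_n\}}\ \sup_\theta\Big\{\limsup_nE_\theta\,\ell(a_n,X)-L(P_\theta)\Big\}=\Delta .$$

PROOF. For any scheme and any prior, Fatou's lemma for bounded functions gives

$$L(P_\pi)\le\limsup_nE_\pi\,\ell(a_n,X)\le\int\limsup_nE_\theta\,\ell(a_n,X)\,\pi(d\theta).$$

So no scheme does better than $\Delta$.

Fix a compact set $K\subseteq\Theta$, an integer $k$ and $\varepsilon>0$. The covering argument of Lemma 4 shows that, for all large $n$ and all priors on $K$,

$$L_n(P_\pi)\le\int L_k(P_\theta)\,\pi(d\theta)+\Delta+\varepsilon .$$

The rules $f(Z^n)$ form a compact convex set. The quantity $\int[E_\theta\ell(f,X)-L_k(P_\theta)]\,\pi(d\theta)$ is convex and lower semicontinuous in $f$, and affine in the finitely supported prior $\pi$. By the minimax theorem of Fan (1953), some rule $f(Z^n)$ satisfies

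$$E_\theta\,\ell(f,X)\le L_k(P_\theta)+\Delta+\varepsilon\qquad\text{for all }\theta\in K.\tag{11}$$

Choose such a rule $f_k$ for $K=K_1\cup\dots\cup K_k$ and $\varepsilon=1/k$, with lengths $n(k)$ strictly increasing. The scheme that uses $f_k$ for $n(k)\le n<n(k+1)$ attains $\Delta$. □

## 3. Universal prediction schemes

### 3.1. Identifiable models

Let $h_1,h_2,\dots$ be continuous functions from $\mathscr X$ to $[0,1]$ that determine weak convergence. Define

$$\Phi(x)=(2^{-k}h_k(x))_{k\ge1},\qquad A=\prod_{k\ge1}[0,2^{-k}],\qquad \ell(a,x)=\|a-\Phi(x)\|^2,$$

using the norm of square summable sequences. This loss is regular, and its only optimal action under $\mu$ is $\int\Phi\,d\mu$.

**THEOREM 4.** *For a σ-compact model, the following are equivalent.*

(a) *One Borel kernel $\kappa(dx|z)$ is a version of $P_\theta(dx|Z)$ for every $\theta$.*

(b) *Under every prior, $X$ and $\theta$ are conditionally independent given $Z$.*

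(c) *There are estimates $\hat P(dx|Z^n)$ that converge weakly to $P_\theta(dx|Z)$ in $P_\theta$-probability for every $\theta$.*

(d) *There are estimates for which this convergence holds $P_\theta$-a.s. for every $\theta$.*

*If these conditions hold and the record is discrete, the estimates in* (d) *may be taken to be $P_\pi(dx|Z^n)$ for a single prior $\pi$.*

PROOF. For the present loss, the difference of the two sides of (4) is

$$E\,\big\|E\{\Phi(X)|\theta,Z\}-E\{\Phi(X)|Z\}\big\|^2.$$

Hence (b) is equivalent to (2). Conditions (a) and (c) imply (ii) and (iii) of Theorem 1, respectively, so each implies (b).

Suppose (b) holds. The universal scheme of Section 2 has the form $a_n=\int\Phi\,d\hat P(\cdot|Z^n)$. Here $\hat P$ is a Bayes predictive distribution in the discrete case, and by (10) a finite convex combination of such distributions in general. This gives (d) and the final assertion. Finally, (d) implies (c), and it implies (a) on taking $\kappa$ to be the limit of the estimates wherever the limit exists. □

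Condition (a) usually holds because the record reveals which mode of the model produced it. Given a Borel map $z\mapsto Q_z$ from records to distributions of $(Z,X)$, call a distribution $Q$ *identified* if $Q\{Q_Z=Q\}=1$.

**COROLLARY 2.** *Suppose that, for one such map, every member of a σ-compact model is a mixture of identified distributions. Then the conditions of Theorem 4 hold, and (2) holds for every regular loss.*

PROOF. Take increasing finite partitions that generate the Borel sets of the record space, and let $C_n(z)$ be the cell containing $z$. Set

$$\kappa(dx|z)=\lim_nQ_z\{X\in dx\mid Z\in C_n(z)\}$$

where the terms are defined and the weak limit exists. Give $\kappa$ a fixed value elsewhere. This kernel is Borel. By martingale convergence, it is a version of $Q(dx|Z)$ for every identified $Q$. The identity $Q(dz,dx)=Q(dz)\kappa(dx|z)$ is preserved by mixing, so (a) holds. A selection from $A(\kappa(\cdot|Z))$ gives (ii) for any regular loss. □

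For stationary processes on a compact metric space, take $Z_n=X_{-n}$ and $X=X_0$, and define $Q_z$ by the limiting empirical distributions of blocks. Ergodic distributions are identified, so a universal prediction scheme exists.

A Polish state space may be embedded densely in a compact one. After moving the mass of the $n$th estimate by at most $1/n$ to points of the original space, one obtains weak convergence there. This recovers the existence assertions of Ornstein (1978) and Algoet (1992, Theorem 11).

No time axis is required. Consider an exchangeable random graph on the positive integers. Let $X$ indicate the edge $\{1,2\}$, and let $Z_n$ list the edges from vertex $n+2$ to earlier vertices. The exchangeable distributions form a compact model. Its extreme points are identified by the limiting subgraph densities [Diaconis and Janson (2008)], which one missing edge does not affect. Hence the Bayes probabilities of the hidden edge under a single prior converge almost surely to its true conditional probability, for every exchangeable graph.

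### 3.2. Filtering when signal and noise are both unknown

In the next example, counting past outcomes is impossible because none is ever seen.

**THEOREM 5.** *There are estimates $\hat P(dx|Y_0,\dots,Y_{-n})$ with the following property. Let $\{X_t\}$ be any bounded stationary real process. Let $\{N_t\}$ be any centered stationary Gaussian process, independent of $\{X_t\}$, whose covariance sequence satisfies $\sum_k\gamma(k)^2<\infty$. If $Y_t=X_t+N_t$, then*

$$\hat P(dx|Y_0,\dots,Y_{-n})\to P(X_0\in dx\mid Y_0,Y_{-1},\dots)\quad\text{weakly a.s.}$$

*The estimates do not depend on the distribution of the signal, on its bound, or on $\gamma$.*

PROOF. Take $X=X_0$ and $Z_n=Y_{1-n}$. The parameter is $\theta=(\nu,\gamma)$, where $\nu$ is the distribution of the signal and covariances carry the topology of pointwise convergence. Let $K_i$ consist of the pairs for which $\nu$ is carried by $[-i,i]^{\mathbb Z}$ and $\sum_k\gamma(k)^2\le i$. Each $K_i$ is compact and $P_\theta$ is continuous in $\theta$, so the model is σ-compact.

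Let $\Theta_e$ be the Borel set of parameters with $\nu$ ergodic. By ergodic decomposition of $\nu$, every $P_\theta$ is a mixture of members indexed by $\Theta_e$. Since $\gamma(k)\to0$, the noise is mixing. So for $\theta\in\Theta_e$ the pair $\{(X_t,N_t)\}$ is ergodic. The ergodic theorem then recovers the distribution of $\{Y_t\}$ as a Borel function of the record.

This distribution determines $\theta$. Indeed, if $u$ is a finitely supported real sequence, boundedness of the signal gives

$$\lim_{s\to\infty}\frac2{s^2}\log E\exp\Big(s\sum_tu_tY_t\Big)=\operatorname{Var}\Big(\sum_tu_tN_t\Big).$$

Thus $\gamma$ is determined. Dividing the finite-dimensional characteristic functions of $\{Y_t\}$ by those of $\{N_t\}$, which never vanish, determines $\nu$.

An injective Borel map between standard Borel spaces has Borel range and Borel inverse [Kechris (1995), Corollary 15.2]. Hence a single Borel function of the record equals $\theta$ $P_\theta$-a.s. for every $\theta\in\Theta_e$. Corollary 2 applies. □

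## 4. Universal gambling and portfolio selection schemes

### 4.1. Logarithmic loss

Let $X\in\mathbb R_+^m\setminus\{0\}$ be a vector of returns. Rescaling $X$ does not change the ratio of two investors' capitals, so we assume $\max_jX^j=1$. Let $A$ be the simplex of portfolios, let $\beta=(1/m,\dots,1/m)$, and put

$$\ell(b,x)=-\log(b,x),\qquad\text{where }(b,x)=\sum_jb^jx^j.$$

This loss is lower semicontinuous and convex in $b$, and $0\le\lambda\le\log m$. The minimum of $\ell((1-\varepsilon)b+\varepsilon\beta,\mu)$ over $b$ is continuous in $\mu$ and lies between $\lambda(\mu)$ and $\lambda(\mu)-\log(1-\varepsilon)$. So $\lambda$ is continuous and the loss is regular.

We use two facts about log-optimum portfolios [Bell and Cover (1980), Algoet and Cover (1988)]. First, every $b\in A(\mu)$ satisfies the Kuhn–Tucker inequality

$$\int\frac{(\beta,x)}{(b,x)}\,\mu(dx)\le1.\tag{12}$$

Second, any two members of $A(\mu)$ have the same return $\mu$-a.e., hence everywhere on the support of $\mu$.

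**LEMMA 5.** *The function $G(b_1,b_2,\dots;x)=\sup_n\{-\log(b_n,x)\}$ is controlled, with a constant that depends only on $m$.*

PROOF. See the Appendix.

### 4.2. Partially observed markets

Let $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ be stationary, where $X_t$ is the normalized return in period $t$ and the signal $Y_t$ takes values in a Polish space. A *strategy* chooses $\hat b_t$ as a Borel function of $Y_0,\dots,Y_t$, and has capital $\hat S_n=\prod_{0\le t<n}(\hat b_t,X_t)$.

Put $X=X_0$ and $Z_n=Y_{1-n}$, and let $T$ be the shift. The largest expected log return given the signal and its infinite past is $W(P)=-L(P)$. Let $b^\theta(Z)$ attain it under $P_\theta$. An investor who knows $\theta$ and the infinite past of the signal, and who uses this rule in every period, has capital

$$S_n^\theta=\prod_{0\le t<n}(b^\theta\circ T^t,X_t).$$

We call a strategy *universal* if

$$\frac1n\log\frac{\hat S_n}{S_n^\theta}\to0\qquad P_\theta\text{-a.s. for every }\theta.\tag{13}$$

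**THEOREM 6.** *Let $\{P_\theta\}$ be a weakly continuous family of stationary distributions of $\{(X_t,Y_t)\}$ with σ-compact parameter space. A universal strategy exists if and only if*

$$W(P_\pi)=\int W(P_\theta)\,\pi(d\theta)\quad\text{for every prior }\pi.\tag{14}$$

*If (14) holds and the signal is finite-valued, the strategy may be chosen to be log-optimum given $Y_0,\dots,Y_t$ under a single stationary mixture $P_\pi$.*

PROOF. Suppose (14) holds. Theorems 1 and 2 and Lemma 5 give a universal scheme $\{a_n\}$ such that the variables $\hat g_t=-\log(a_{t+1},X)$ satisfy $E_\theta\sup_t\hat g_t<\infty$ for every $\theta$. Almost surely, $X$ lies in the support of $\mu^\theta$. So (5) implies

$$\hat g_t\to g=-\log(b^\theta,X)\qquad P_\theta\text{-a.s.}$$

Set $\hat b_t=a_{t+1}(Y_t,\dots,Y_0)$. Then

$$\frac1n\log\frac{S_n^\theta}{\hat S_n}=\frac1n\sum_{0\le t<n}(\hat g_t-g)\circ T^t,$$

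and Lemma 2 gives (13). For a finite-valued signal, $\{a_n\}$ may be taken to be Bayes for a prior $\pi$. Since $P_\pi$ is stationary, $\hat b_t$ is then log-optimum under $P_\pi$ given $Y_0,\dots,Y_t$.

Conversely, let a universal strategy be given, and put $\Lambda=\liminf_nn^{-1}\log\hat S_n\le0$. By (13) and the ergodic theorem, $E_\theta\Lambda=W(P_\theta)$. Fix a prior $\pi$ and $0<\varepsilon<1$. The portfolios $(1-\varepsilon)\hat b_t+\varepsilon\beta$ have uniformly bounded log returns, each with expectation at most $W(P_\pi)$ under $P_\pi$. Their lower growth rate is at least $\Lambda+\log(1-\varepsilon)$. By Fatou's lemma,

$$\int W(P_\theta)\,\pi(d\theta)+\log(1-\varepsilon)=E_\pi\Lambda+\log(1-\varepsilon)\le W(P_\pi).$$

Let $\varepsilon\to0$. The reverse inequality is (4). □

Suppose that past returns are visible, say $Y_t=(X_{t-1},V_t)$ with $V_t$ in a compact metric space. Unnormalized past returns and any Polish-valued side information can be embedded in $V_t$. All stationary distributions of this form make up a compact family, and Corollary 2 gives (14). This recovers the existence of a universal portfolio strategy in Algoet (1992, Theorem 9).

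For a horse race, one stationary distribution serves for both prediction and gambling.

**COROLLARY 3.** *There is a stationary distribution $Q$ on $\{1,\dots,m\}^{\mathbb Z}$, charging every word, and a constant $C<\infty$ such that for every stationary $P$,*

$$Q(j|J^{-t})\to P(j|J^-)\quad P\text{-a.s. for all }j,\qquad E_P\sup_t\{-\log Q(J_0|J^{-t})\}\le C.$$

*If $P$ is also ergodic, then $-n^{-1}\log Q(J_0,\dots,J_{n-1})$ converges $P$-a.s. to the entropy rate of $P$.*

PROOF. Let $X$ be the unit vector in direction $J_0$, let $Z_n=J_{-n}$, and take the compact model of all stationary distributions. Corollary 2 gives (2). The only log-optimum portfolio in a horse race is the conditional distribution of the winner. So Theorem 1(vi), Theorem 2 and Lemma 5 give the displayed assertions with $Q=P_\pi$. The last assertion follows from stationarity of $Q$, Lemma 2 and the ergodic theorem. □

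## 5. Some observations

**REMARK 1.** In Theorem 1, "σ-compact" cannot be replaced by "Polish." Let $D$ be the set of binary sequences that are eventually zero. Let $\Theta$ be the topological sum of $D$, made discrete, and its complement in $\{0,1\}^{\mathbb N}$. This is a Polish space. Under $P_\theta$, let $Z=\theta$ and $X=\mathbf 1_D(\theta)$. The family is continuous, and (ii) holds for squared error.

A scheme as in (iii) would express $\mathbf 1_D$ as a pointwise limit of continuous functions on $\{0,1\}^{\mathbb N}$. Baire's theorem forbids this, since $\mathbf 1_D$ has no point of continuity.

**REMARK 2.** No rate of convergence is asserted, but Theorem 2 does limit fluctuations. For $r>2$, the inequality of Lépingle (1976) bounds the expectation of

$$\sup_{t_1<t_2<\cdots}\ \sum_k|M_{t_{k+1}}-M_{t_k}|^r$$

by a constant depending only on $r$, for every martingale with values in $[0,1]$. This functional of the path is convex and lower semicontinuous. Adding it to $G$ for each symbol $j$, we can choose $Q$ in Corollary 3 so that the same expression for $M_t=Q(j|J^{-t})$ has expectation bounded uniformly over all stationary $P$. This holds although these predictions need not form a martingale under $P$.

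**REMARK 3.** The universal prior comes from a fixed point theorem, and we do not claim that it is computable. A computable scheme is available in the following case.

Let the record and outcome use a fixed finite alphabet, and let the loss be the squared distance from the unit vector of the outcome. Suppose the model is a compact set of distributions satisfying (2), whose complement is a recursively enumerable union of rational basic open sets. The stationary model is an example.

By (11), given $n_j$ there are $n_{j+1}>n_j$ and a rational-valued rule $f_j(Z^{n_{j+1}})$ such that

$$E_P\,\ell(f_j,X)<L_{n_j}(P)+2^{-j}\quad\text{for all }P\text{ in the model}.$$

Both sides are computable continuous functions of $P$. By compactness, a true statement of this form can be verified in finite time, so $f_j$ can be found by exhaustive search. Then

$$\sum_jE_P\big\|f_j-P(\cdot|Z^{n_{j+1}})\big\|^2\le\sum_j\big[L_{n_j}(P)-L_{n_{j+1}}(P)+2^{-j}\big]<\infty .$$

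Using the latest available $f_j$ at each stage is therefore a computable universal prediction scheme.

## APPENDIX

PROOF OF LEMMA 5. The function $G$ is a supremum of lower semicontinuous functions that are convex in the portfolios, so it has both properties. For the bound we adapt the stopping argument that Breiman (1957) and Chung (1961) used for conditional probabilities.

Let $b_n$ be log-optimum given $\mathscr F_n$, and fix an integer $k\ge1$. Round each coordinate of $X$ upward to the nearest member of $\{1,2^{-1},\dots,2^{-k}\}$. The resulting vector $U$ takes at most $(k+1)^m$ values, and

$$X^j\le U^j\le2X^j+2^{-k},\qquad1\le j\le m.$$

Thus $(b_n,X)<2^{-k}$ implies $(b_n,U)\le3\cdot2^{-k}$.

For each possible value $u$, let $\tau_u$ be the first $n$ with $(b_n,u)\le3\cdot2^{-k}$. This is a stopping time for $\{\mathscr F_n\}$. On the event $\{\tau_u=n,\ U=u\}$ we have $(b_n,X)\le3\cdot2^{-k}$, while always $(\beta,X)\ge1/m$. Applying (12) conditionally on $\mathscr F_n$ gives

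$$\frac{2^k}{3m}\,P\{\tau_u=n,\ U=u\}\le E\Big\{\mathbf 1\{\tau_u=n\}\frac{(\beta,X)}{(b_n,X)}\Big\}\le P\{\tau_u=n\}.$$

Summing over $n$ and then over $u$, we obtain

$$P\{G>k\log2\}\le3m(k+1)^m2^{-k}.$$

Hence

$$E\,G\le(\log2)\Big(1+3m\sum_{k\ge1}(k+1)^m2^{-k}\Big)<\infty.\qquad\square$$
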